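# Minimax Contextual Brokerage Without Knowing the Model: Oracle Inequalities under Limited Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated contextual brokerage when the broker does not know how market values depend on contexts and sees only whether each trader wants to buy or sell. Information must then be bought by posting bad prices, and existing optimal algorithms decide how much to buy from a model fixed in advance. In neighboring bandit and pricing problems, not knowing the model provably costs a power of the horizon $T$. We show that brokerage is different.

On every sequence of contexts and market values, our algorithm competes with the best kernel in a dictionary, used with its best exploration rate. Up to logarithmic factors, it also satisfies an oracle inequality over all tree partitions of the context space, with one kernel per region. In particular, a single algorithm attains the minimax regret $T^{(2\beta+d_0)/(4\beta+d_0)}$ for every smoothness $\beta>0$ and every intrinsic dimension $d_0$, on adversarial contexts and with no logarithmic loss. Up to logarithms, it is also optimal for unknown market segments and unknown regime changes. Two further lower bounds show where free adaptation ends: a complex market hidden in a small region and unknown sparsity both carry a polynomial price.

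## 1 INTRODUCTION

We consider a broker who proposes prices to a stream of pairs of traders, as in an over-the-counter market. Each trader buys if the price is below their private valuation and sells otherwise. Valuations are noisy versions of a market value, about which the broker has some contextual information.

Bachoc, Cesari and Colomboni determined the optimal regret in two models. With limited feedback, it is of order $\sqrt{dT}$, up to a logarithm, when market values are linear in a $d$-dimensional context (2025b). It is of order $T^{(d+2)/(d+4)}$ when they are Lipschitz (2025a). The second model is meant to free the broker from a parametric assumption. However, its optimal algorithm explores on a schedule that ignores the feedback, so it can pay $T^{(d+2)/(d+4)}$ even when the market value is constant. The linear algorithm, for its part, can pay order $T$ when its model is wrong.

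The broker is thus left to bet on a model. The bet looks unavoidable, because learning a complex market takes more exploration than a simple market can afford. We prove that it is avoidable, and we locate the limits of this phenomenon.

### 1.1 Formal setting

Fix a horizon $T\ge2$ and a context space $\mathcal X$.

**Online Protocol: Contextual Brokerage.** For $t=1,\dots,T$:

1. Two traders arrive, holding hidden valuations $V_t,W_t\in[0,1]$.
2. The broker sees a context $x_t\in\mathcal X$ and posts a price $P_t\in[0,1]$.
3. The traders trade if $P_t$ lies between their valuations.
4. The broker sees only $\mathbb I\{P_t\le V_t\}$ and $\mathbb I\{P_t\le W_t\}$.

An *instance* satisfies two assumptions.

1. The contexts $x_t$ and the *market values* $\mu_t\in[0,1]$ are arbitrary deterministic sequences, not known in advance to the broker.
2. The valuations $V_1,W_1,V_2,W_2,\dots$ are independent, have densities bounded by $M$, and satisfy $\mathbb E[V_t]=\mathbb E[W_t]=\mu_t$.

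The gain from trade is $g(p,v,w)=|v-w|\,\mathbb I\{v\wedge w\le p\le v\vee w\}$. We use the following known result.

**Lemma 1** (Bachoc et al., 2025a, Lemma 1). *Let $V,W$ be independent and $[0,1]$-valued, with common mean $\mu$, distribution functions $F_V,F_W$, and densities $f_V,f_W\le M$. For all $p\in[0,1]$,*
$$\mathbb E[g(p,V,W)]=\int_0^p(F_V+F_W)(u)\,du+(\mu-p)(F_V+F_W)(p).$$

Differentiating in $p$ gives
$$\mathbb E[g(\mu,V,W)-g(p,V,W)]=\int_\mu^p(u-\mu)(f_V+f_W)(u)\,du\in\big[0,\,M(p-\mu)^2\big].\tag{1}$$
The regret on an instance, against the best sequence of prices, is therefore
$$R_T=\mathbb E\sum_{t=1}^T\big(g(\mu_t,V_t,W_t)-g(P_t,V_t,W_t)\big).$$

**Discussion of the models.** We assume no relation between $x_t$ and $\mu_t$. Models serve only as benchmarks, and we represent them by positive semidefinite kernels $K$ on $\mathcal X$. For $S\subseteq[T]$, let $K_S=(K(x_s,x_t))_{s,t\in S}$ and $\mu_S=(\mu_t)_{t\in S}$. Define the *misfit* and the *effective dimension*
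$$A(S,K)=\min_h\Big\{\sum_{t\in S}(\mu_t-h(x_t))^2+\|h\|_K^2\Big\}=\mu_S^\top(\mathrm{Id}+K_S)^{-1}\mu_S,$$
$$\gamma(S,K)=1+\ln\det(\mathrm{Id}+K_S),$$
where $h$ ranges over the reproducing kernel Hilbert space of $K$. Both are nondecreasing in $S$.

A broker who is told $K$ and explores with probability $p$ can guarantee regret of order $pT+A+\gamma/p$. The best $p$ gives the *oracle rate* $A+\sqrt{T\gamma}$.

**Discussion of the inputs.** Our algorithm receives $T$ and two objects.

- A *dictionary* $\mathcal K$ of $N$ kernels, including the constant kernels $0$ and $1$.
- A *hierarchy*: a binary tree with $\kappa$ levels whose nodes, called *cells*, are subsets of $\mathcal X$. The root is $\mathcal X$, and the two children of a cell partition it.

The algorithm does not know $M$. For a cell $C$, write $S_C=\{t\in[T]:x_t\in C\}$ and $n_C=|S_C|$. Its parent is $C'$, and the root is its own parent. A *pruning* is a subtree that contains the root and in which each cell has two children or none.

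Throughout, $\Lambda$ is the smallest odd integer with $\Lambda\ge20(\kappa+\log_2(NT))$. The letter $c$ denotes positive constants that may change from line to line. They are absolute unless stated otherwise.

### 1.2 Our contributions

1. We design the AudEx algorithm. On every instance it attains the oracle rate of the best kernel in the dictionary, up to a factor $cM$ and an additive term $\Lambda\sqrt T$ (Theorem 1).
2. We prove that the same algorithm satisfies an oracle inequality over all prunings, with a separate kernel in each leaf (Theorem 2). There can be exponentially many such models.
3. We deduce adaptation to smoothness and intrinsic dimension with no logarithmic loss, and to unknown segments and regime changes with a polylogarithmic loss (Theorem 3). Theorem 4 gives matching lower bounds.
4. We show that the terms of Theorem 2 attached to internal cells are necessary (Theorem 5).
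5. We determine, up to constants, the polynomial price of adapting to unknown sparsity (Theorem 6).

By Theorem 5 of Bachoc et al. (2025a), our bounds also imply that AudEx earns at least half of the first-best gain from trade, minus the stated regret.

### 1.3 Related work

Regret in bilateral trade was first studied by Cesa-Bianchi et al. (2021), and in brokerage by Bolić et al. (2024). The closest works are Bachoc et al. (2025a, 2025b). From them we take the model, Lemma 1, exploration by uniform prices, and the shape of the hard densities.

Zhao (2026) adapts to smoothness $\beta\le1$ in brokerage with i.i.d. contexts and *full* feedback, where there is no exploration to tune. Coccia et al. (2026) and Cosson et al. (2026) study contextual bilateral trade with noiseless valuations. We know of no earlier result on adapting to smoothness in brokerage with limited feedback.

Without further assumptions, adaptation to smoothness at the minimax rate is impossible in general for continuum-armed bandits (Locatelli and Carpentier, 2018; Hadiji, 2019), contextual bandits (Gur et al., 2022), and dynamic pricing (Ye and Jiang, 2024). Marinov and Zimmert (2021) prove a similar trade-off for general policy classes.

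Our upper bounds can also be read as results on regression with costly labels (Cesa-Bianchi et al., 2005). In that setting, Chen et al. (2021) adapt the query rate to the geometry of the contexts, for a known and well-specified class. Our rate adapts to the unknown regression function.

Several of our tools have precedents.

- Squared distances can be estimated faster than the functions themselves (Baraud, 2004; Kong and Valiant, 2018). Gerber and Polyanskiy (2024) highlight the resulting square-root relation between testing and estimation.
- Foster et al. (2019) use such estimators for model selection in linear contextual bandits. They assume i.i.d. contexts, realizability and an eigenvalue condition, and they obtain regret of order $T^{2/3}D^{1/3}$ or $T^{3/4}+\sqrt{DT}$ in the unknown dimension $D$.
- Randomly scheduled tests at many scales come from non-stationary bandits (Auer et al., 2019; Wei and Luo, 2021; Suk and Kpotufe, 2023). Zhang (2026) uses accumulated evidence from such tests to raise a learning rate.
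- Oracle inequalities over prunings appear in Donoho (1997). Our multiscale kernels are modeled on the Gaussian priors of van der Vaart and van Zanten (2008).
- Theorems 5 and 6 are sequential relatives of testing lower bounds by Ingster et al. (2010) and Balcan et al. (2012).

### 1.4 Techniques and challenges

A broker who must be optimal on constant markets can explore only about $\sqrt T$ times. This is too little to *learn* a $D$-dimensional model at its optimal rate, but it is just enough to *detect* that the model is needed. With $n$ samples, the cumulative squared pricing error can be measured to within about $T\sqrt D/n$. For $n=\sqrt T$ this equals $\sqrt{DT}$, which is the optimal regret of that model, whatever $D$ is.

We therefore let the broker audit its own past prices and explore in proportion to the error that the audits certify. Exploration then never costs much more than the mistakes already made.

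The first challenge is that contexts are adversarial, no model is correct, and the audited prices depend on the audit's earlier findings. We use a statistic in which the prices interact with the noise only through a martingale. Its quadratic part does not involve the prices.

The second challenge is locality. The error may sit in a few small cells, and the broker cannot afford to audit all of them. We audit cells and time windows at random, and we credit the importance-weighted findings to all ancestors of the audited cell. Credit in a cell intensifies the audits below it, so attention moves down the tree.

## 2 ORACLE INEQUALITIES

In this section, we present the algorithm and its two guarantees.

### 2.1 AudEx and the global regret upper bound

Let $\lambda=\lceil\log_2T\rceil$ and $\mathcal Q=\{1,1/2,\dots,2^{-\lambda}\}$. A *dyadic interval* is a set $\{(k-1)2^j+1,\dots,k2^j\}$ contained in $[T]$. The seeds $U_t,\omega_t,u_a$ below are uniform on $[0,1]$. All seeds and coins are independent of each other and of the valuations.

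**Labels.** The *labels* $Y_t=\mathbb I\{U_t\le V_t\}$ are independent, with $\mathbb E[Y_t]=\mu_t$. They are defined in every round, and the broker can observe $Y_t$ by posting $U_t$.

**The forecaster.** In round $t$, the algorithm chooses a rate $p_t\in\mathcal Q$ and a forecast $\hat\mu_t\in[0,1]$. For each $p\in\mathcal Q$ it keeps a separate copy of the following forecaster, used only in rounds with $p_t=p$.

There is one expert for each cell $C$, kernel $K\in\mathcal K$ and $\rho\in\mathcal Q$, with initial weight $1$. The expert is *awake* when $x_t\in C$. It then predicts by ridge regression with penalty $\rho\|h\|_K^2$, fitted to this copy's past training rounds in $S_C$ and clipped to $[0,1]$. The forecast $\hat\mu_t$ is the weighted average of the awake experts' predictions. In a training round, the weight of an awake expert that predicted $y$ is multiplied by $\exp\big(\frac12(\hat\mu_t-Y_t)^2-\frac12(y-Y_t)^2\big)$.

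We write $\mathcal E(S)=\sum_{t\in S}(\hat\mu_t-\mu_t)^2$ for the pricing error on a set $S$ of rounds.

**Audits.** An *audit* consists of a nonempty set $S\subseteq[T]$, a sampling rate $q\in(0,1]$, and Bernoulli$(q)$ coins $z_t^i$ for $t\in S$ and $i\in[2\Lambda]$. Let $Z^i=(z^i_tY_t/q)_{t\in S}$. For $K\in\mathcal K$, put $H=K_S(\mathrm{Id}+K_S)^{-1}$ and
$$\Delta_i(K)=\|\hat\mu_S\|^2-\langle\hat\mu_S,Z^{2i-1}+Z^{2i}\rangle+(Z^{2i-1})^\top HZ^{2i},\qquad i\in[\Lambda].$$
The audit's *certificate*, denoted by $\mathrm{cert}$, is the following number clipped to $[0,|S|]$:
$$\frac23\max_{K\in\mathcal K}\Big(\operatorname*{median}_{i\in[\Lambda]}\Delta_i(K)-2\gamma(S,K)-16\,\frac{\Lambda+\sqrt{\gamma(S,K)}}{q}\Big).$$
It is always defined, and computing it requires $Y_t$ only when some $z^i_t$ equals $1$. We use two kinds of audits.

- The *global audits* have $S=[s]$ for $s\in[T]$, and $q=T^{-1/2}$. They share one array of coins. Let $G_t$ be their largest certificate over $s<t$, with $G_1=0$.
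- There is a *spot audit* $a=(C,I,q)$ for each cell $C$, dyadic interval $I$ and $q\in\mathcal Q$ such that $S_a=S_C\cap I$ is nonempty. It has its own coins and a seed $u_a$.

Each cell has an *account*, initially $0$. Let $b_C(t)$ be its value at the start of round $t$, and let $n_C(t)=|S_C\cap[t]|$.

**Algorithm 1: AudEx (Audit and Explore).** For $t=1,\dots,T$:

1. Observe $x_t$. Let $p_t$ be the smallest element of $\mathcal Q$ that is at least
$$\min\Big\{1,\ \max\Big\{\frac1{\sqrt T},\ \frac{G_t}T,\ \max_{C\ni x_t}\frac{b_C(t)}{\Lambda^5n_C(t)}\Big\}\Big\}.$$
2. Get $\hat\mu_t$ from copy $p_t$ of the forecaster.
3. *Explore*, that is, post $U_t$, if at least one of the following holds. Otherwise post $\hat\mu_t$.
   - $\omega_t\le p_t$.
   - A round-$t$ coin of the global audits equals $1$.
   - Some spot audit $a=(C,I,q)$ with $t\in S_a$ and $u_a\le p_t/(\Lambda^4q)$ has a round-$t$ coin equal to $1$.
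4. If $\omega_t\le p_t$, train copy $p_t$ on $(x_t,Y_t)$.
5. For each spot audit $a=(C,I,q)$ with $\max I=t$, let $\pi_a=\min\{1,\min_{s\in S_a}p_s/(\Lambda^4q)\}$. If $u_a\le\pi_a$, add the *credit* $\mathrm{cert}_a/\pi_a$ to the accounts of $C$ and of all its ancestors.

If $u_a\le\pi_a$, then every label needed for $\mathrm{cert}_a$ has been observed, so the algorithm is well defined. Only cells that contain a context are ever used. Given kernel evaluations and cell memberships, the running time is polynomial in $T$, $N$ and $\kappa$.

**Theorem 1.** *On every instance, AudEx satisfies*
$$R_T\le cM\Big(\min_{K\in\mathcal K}\Big\{A([T],K)+\sqrt{T\gamma([T],K)}\Big\}+\Lambda\sqrt T\Big).$$

The proof is in Appendix A.

*Proof sketch.* With high probability, certificates never exceed the true error, so it suffices to bound $\mathcal E([T])$. Fix $K$. While $p_t<\sqrt{\gamma/T}$, the global certificate is below $\sqrt{T\gamma}$, and the audit is accurate enough to conclude that the error is small too. Once $p_t\ge\sqrt{\gamma/T}$, the forecaster gets as many labels as the oracle would.

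### 2.2 The local regret upper bound

A single exploration rate is wasteful when the market is simple in most places. The next theorem allows the kernel and the rate to vary over the context space.

**Theorem 2.** *Fix an instance, a pruning $\mathcal T$, and a kernel $K^\ell\in\mathcal K$ for each leaf $\ell$ of $\mathcal T$. Put $A_\ell=A(S_\ell,K^\ell)$ and $\gamma_\ell=\gamma(S_\ell,K^\ell)$. For $C\in\mathcal T$, let $\gamma_C$ be the largest $\gamma_\ell$ among the leaves at or below $C$. Then AudEx satisfies*
$$R_T\le cM\Lambda^5\Big(\sum_{\ell}A_\ell+\sum_{C\in\mathcal T}\sqrt{n_C\gamma_C}\Big).$$

The proof is in Appendix B.

*Proof sketch.* Call $C$ funded once its account reaches $\Lambda^5\sqrt{n_C\gamma_C}$. A funded leaf is explored at its oracle rate. If the parent of $C$ is funded, the spot audits below $C$ are frequent enough to turn a constant fraction of any large error into credit. Hence little error can accumulate in $C$ before $C$ is funded too.

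Each leaf has at most $\kappa$ cells on its path to the root, so
$$\sum_{C\in\mathcal T}\sqrt{n_C\gamma_C}\le\kappa\sqrt{\max_\ell\gamma_\ell}\;\sum_\ell\sqrt{n_\ell}.\tag{2}$$
When the $\gamma_\ell$ are comparable, AudEx therefore pays the sum of the oracle rates of the leaves, up to powers of $\Lambda$. Section 4 shows that no algorithm can guarantee this for arbitrary $\gamma_\ell$.

## 3 MINIMAX RATES WITHOUT KNOWING THE MODEL

In this section, we apply the oracle inequalities with one fixed dictionary.

### 3.1 Regret upper bounds

Let $\mathcal X=[0,1)^d$. For $\beta>0$, put $r=\lceil\beta\rceil-1$. The Hölder class $\mathcal H(\beta,L)$ consists of the $r$ times continuously differentiable $f:[0,1]^d\to[0,1]$ with two properties. Their partial derivatives of orders $1,\dots,r$ are bounded by $L$, and those of order $r$ are $(\beta-r)$-Hölder with constant $L$ for $\|\cdot\|_\infty$.

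The contexts have *dimension $d_0\in[1,d]$ with constant $c_0\ge1$* if, for all $j\ge0$, they meet at most $c_02^{jd_0}$ dyadic cubes of side $2^{-j}$. Every sequence has dimension $d$ with constant $1$.

If $x$ and $y$ lie in the same dyadic cube of side $2^{-j}$, with lower corner $z$, let
$$k_{r,j}(x,y)=\sum_{|\mathbf i|\le r}\big(2^j(x-z)\big)^{\mathbf i}\big(2^j(y-z)\big)^{\mathbf i},$$
where $\mathbf i$ ranges over multi-indices. Otherwise let $k_{r,j}(x,y)=0$. The *standard dictionary* consists of $0$, $1$, and the kernels
$$K_{r,J,\sigma}=1+\sigma\sum_{j=0}^J4^{(r+2)(J-j)}k_{r,j},\qquad r,J\in\{0,\dots,\lambda\},\quad\sigma\in\mathcal Q.$$
For any hierarchy with $O(d\log T)$ levels, such as coordinate bisection down to side $1/T$, we then have $\Lambda=O(d\log T)$.

**Theorem 3.** *Run AudEx with the standard dictionary.*

*(a) Smoothness and dimension. Suppose that $\mu_t=f(x_t)$ with $f\in\mathcal H(\beta,L)$, and that the contexts have dimension $d_0$ with constant $c_0$. Then, for any hierarchy,*
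$$R_T\le c(\beta,d,c_0)\,M\Big(L^{\frac{2d_0}{4\beta+d_0}}\,T^{\frac{2\beta+d_0}{4\beta+d_0}}+\Lambda\sqrt T\Big).$$
*For $\beta\le1$, the same bound holds on average if the market values are instead drawn in advance from any $[0,1]$-valued process with $\mathbb E(\mu_s-\mu_t)^2\le L^2\|x_s-x_t\|_\infty^{2\beta}$.*

*(b) Segments. Let $\bar\mu_\ell$ be the average of $\mu_t$ over $S_\ell$. On every instance,*
$$R_T\le cM\Lambda^7\min_{\mathcal T}\sum_{\ell\text{ leaf of }\mathcal T}\Big(\sqrt{n_\ell}+\sum_{t\in S_\ell}(\mu_t-\bar\mu_\ell)^2\Big).$$

*(c) Regimes. Append $t$ to the context, and use the hierarchy that repeatedly bisects the time range $[2^\lambda]$. Suppose that $[T]$ splits into intervals of lengths $T_1,\dots,T_m$, and that $\mu_t=f_i(x_t)$ on the $i$-th interval, with $f_i\in\mathcal H(\beta,L)$. Then*
$$R_T\le c(\beta,d,L)\,M\Lambda^7\sum_{i=1}^mT_i^{\frac{2\beta+d}{4\beta+d}}.$$

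The proof is in Appendix C.

*Proof sketch.* We expand $f$ in piecewise Taylor polynomials at dyadic scales. The weights in $K_{r,J,\sigma}$ make both the misfit and the effective dimension geometric sums dominated by scale $J$. This is why no logarithm appears in the leading term of (a).

The algorithm knows none of $\beta,L,d_0,c_0,M$, the segments, or the change points. Taking $\beta=1$ and $d_0=d$ in (a) recovers the rate $T^{(d+2)/(d+4)}$ of Bachoc et al. (2025a).

The last sentence of (a) addresses their question about market values that follow more general stochastic processes. For example, take $x_t=(t-1)/T$, and let $\mu_t$ be a $[0,1]$-valued martingale whose increments have variance at most $L^2/T$. The regret is then $O(L^{2/3}T^{2/3}+\sqrt T\log T)$, with $L$ unknown.

### 3.2 Regret lower bounds: AudEx is optimal

**Theorem 4.** *Let $M=2$. Fix any contexts and any partition $S_1,\dots,S_m$ of $[T]$ into nonempty sets. For every algorithm, there is an instance with these contexts whose market value is constant on each $S_i$ and on which*
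$$R_T\ge2^{-17}\sum_{i=1}^m\sqrt{|S_i|}.$$
*Moreover, fix $\beta,L>0$ and an integer $d_0\in[1,d]$, and let $T$ be large enough. Every algorithm, even one that knows these parameters, has regret at least $c(\beta,d)\,L^{2d_0/(4\beta+d_0)}T^{(2\beta+d_0)/(4\beta+d_0)}$ on some instance of Theorem 3(a) with $c_0=1$. Likewise, for any given regimes, every algorithm has regret at least $c(\beta,d,L)\sum_iT_i^{(2\beta+d)/(4\beta+d)}$ on some instance of Theorem 3(c).*

The proof is in Appendix D.

*Proof sketch.* We follow the construction of Bachoc et al. (2025a). On each $S_i$ we hide a sign that only costly prices can reveal. Both finding it and ignoring it cost order $\sqrt{|S_i|}$.

## 4 THE LIMITS OF FREE ADAPTATION

In this section, $x_t\in\{-1,1\}^D$ and $M=2$. An instance is *flat* if $\mu_t=1/2$ for all $t$. We first show that the internal cells in Theorem 2 are not an artifact of the analysis.

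**Theorem 5.** *Let $T=D^8$, where $D\ge2$ is a power of two, and cut $[T]$ into $D$ intervals of equal length. Suppose that an algorithm has regret at most $B\ge\sqrt T$ on all flat instances. Then*
$$R_T\ge c\,\frac{T\sqrt D}{B\sqrt{\ln T}}$$
*on some instance in which $\mu_t=\frac12+\langle\theta,x_t\rangle$ on one interval, with $\|\theta\|_1\le\frac12$, and $\mu_t=\frac12$ elsewhere.*

To compare this with Theorem 2, use the time hierarchy, pruned along the path to the special interval. Take the kernel $1+\langle x,y\rangle$ on that interval and the kernel $1$ on the other leaves. The leaves contribute only $O(\sqrt{T\ln T})$, while the full bound is $\widetilde O(\sqrt{TD})$ because of the root.

By Theorem 5, every algorithm with regret $\widetilde O(\sqrt T)$ on flat instances pays $\widetilde\Omega(\sqrt{TD})$. So the internal terms cannot be dropped, and the exponent of $\gamma_C$ in them cannot be lowered.

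Next, let $\mathcal S_k$ be the set of instances with $\mu_t=\frac12+\langle\theta,x_t\rangle$, where $\|\theta\|_1\le\frac12$ and $\theta$ has at most $k$ nonzero entries. Suppose first that these are the first $k$ entries, with $k\le T$ unknown. Then Theorem 1, with the kernels $1+\sum_{i\le j}x_iy_i$ for $j\le T$, gives regret $O(\sqrt{kT\ln T}+\sqrt T\ln T)$. Without the ordering, adaptation is no longer free.

**Theorem 6.** *Let $T$ be large enough, $D=T^4$, and $\sqrt{T\ln T}\le B\le T$.*

*(a) Some algorithm has regret at most $cB$ on flat instances and at most $c\,(B+kT\ln T/B)$ on $\mathcal S_k$, for all $k\le T$ simultaneously.*

*(b) Every algorithm with regret at most $B$ on flat instances has worst-case regret at least $c\,kT\ln T/B$ on $\mathcal S_k$, for all $1\le k\le T^{1/9}$.*

Knowing $k$ thus allows regret of order $\sqrt{kT\ln T}$, whereas being nearly optimal on flat instances forces $\widetilde\Omega(k\sqrt T)$. Both theorems are proved in Appendix E.

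*Proof sketch.* We draw the contexts and $\theta$ at random. With few informative prices, the posterior mean of $\theta$ stays small and is nearly orthogonal to each new context. The feedback then looks flat, however the broker selects the contexts to explore.

## 5 CONCLUSIONS AND FUTURE WORK

We showed that a broker with limited feedback need not know the smoothness, dimension, segmentation or regimes of the market. Auditing its own prices is cheap enough to reveal how much exploration is needed. Our upper bounds use only the quadratic loss in (1) and the option of buying an unbiased label. They therefore apply to any regression problem with costly, independent, $[0,1]$-valued labels.

We did not optimize the power of $\Lambda$ in Theorem 2 or the dependence on $M$. We do not know how far the factor $\Lambda$ in the additive term of Theorem 1 can be reduced. Our analysis also requires, as does that of Bachoc et al. (2025a), that contexts do not react to the broker's random choices. Removing this requirement is open.

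## A PROOF OF THEOREM 1

We use the following fact repeatedly. It follows by induction on $t$.

**(P)** The quantities $p_t,\hat\mu_t,b_C(t)$ are functions of the labels, coins and seeds $\omega_s$ of rounds before $t$, and of the seeds $u_a$ of spot audits whose interval ends before $t$.

**Lemma 2.** *For every cell $C$, kernel $K\in\mathcal K$ and $\vartheta\in(0,1]$,*
$$\mathbb E\,\mathcal E\big(\{t\in S_C:p_t\ge\vartheta\}\big)\le3A(S_C,K)+\frac{4\gamma(S_C,K)+2\Lambda}{\vartheta}.$$

*Proof.* Let $h$ attain $A(S_C,K)$, and write $\gamma=\gamma(S_C,K)$. Fix $\rho\le p$ in $\mathcal Q$. Let $S$ be the set of training rounds of copy $p$ in $S_C$, and let $y_t$ be the predictions of its expert $(C,K,\rho)$.

The map $z\mapsto e^{-z^2/2}$ is concave on $[-1,1]$, so the total weight of the experts never increases (Freund et al., 1997). Hence no weight exceeds $2^\kappa N|\mathcal Q|$, which gives
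$$\sum_{t\in S}\big((\hat\mu_t-Y_t)^2-(y_t-Y_t)^2\big)\le2\ln(2^\kappa N|\mathcal Q|)\le\Lambda.$$

Order $S$ by time and write $\mathrm{Id}+K_S/\rho=\Phi\,\mathrm{diag}(1+d_t)\,\Phi^\top$, with $\Phi$ unit lower triangular. Then $d_t\ge0$, and $(\Phi^{-1}Y_S)_t$ is the error of the unclipped ridge prediction in round $t$ (see Zhdanov and Kalnishkan, 2013). Clipping reduces this error and makes it at most $1$ in absolute value. So
$$(y_t-Y_t)^2\le\frac{(\Phi^{-1}Y_S)_t^2}{1+d_t}+\frac{d_t}{1+d_t}.$$
We sum over $t$ and use $d_t/(1+d_t)\le\ln(1+d_t)$, together with the variational formula for $Y_S^\top(\mathrm{Id}+K_S/\rho)^{-1}Y_S$. This yields
$$\sum_{t\in S}(y_t-Y_t)^2\le\sum_{t\in S}(h(x_t)-Y_t)^2+\rho\|h\|_K^2+\ln\det(\mathrm{Id}+K_S/\rho).$$

Let $\Pi=\mathrm{diag}(\mathbb I\{\omega_t\le p\})_{t\in S_C}$. Since $S\subseteq\{t\in S_C:\omega_t\le p\}$, the last term is at most $\ln\det(\mathrm{Id}+K_{S_C}^{1/2}\Pi K_{S_C}^{1/2}/\rho)$. By concavity, its expectation is at most $\ln\det(\mathrm{Id}+(p/\rho)K_{S_C})\le(p/\rho)\gamma$.

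Add the two inequalities, take expectations using (P), and divide by $p$:
$$\mathbb E\sum_{t\in S_C:\,p_t=p}\big((\hat\mu_t-\mu_t)^2-(h(x_t)-\mu_t)^2\big)\le\frac\rho p\|h\|_K^2+\frac\gamma\rho+\frac\Lambda p.\tag{3}$$
Let $p^*$ be the smallest element of $\mathcal Q$ with $p^*\ge\vartheta$. Sum (3) over $p=2^jp^*\le1$, choosing $\rho=2^{\lfloor j/2\rfloor}p^*$. The right-hand sides add up to at most $3\|h\|_K^2+(4\gamma+2\Lambda)/p^*$. ∎

**Lemma 3.** *There is an event $\Omega$ of probability at least $1-T^{-8}$ on which every global or spot audit $(S,q)$ and every $K\in\mathcal K$ satisfy*
$$\mathrm{cert}\le\mathcal E(S)\le3\,\mathrm{cert}+4A(S,K)+8\gamma(S,K)+64\,\frac{\Lambda+\sqrt{\gamma(S,K)}}q.$$

*Proof.* Fix the audit and $K$, and drop $S$ and $K$ from the notation. The set $S$ and the matrix $H$ are deterministic, with $0\preceq H\preceq\mathrm{Id}$ and $\|H\|_F^2\le\operatorname{tr}H\le\gamma$. Put $v=(\mathrm{Id}-H)\mu$, so that $\|v\|^2\le\langle\mu,v\rangle=A$.

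Fix $i$, and let $\xi=Z^{2i-1}-\mu$ and $\xi'=Z^{2i}-\mu$. Expanding $\Delta_i$ gives
$$\Delta_i=\mathcal E-A+\langle\xi+\xi',\mu-\hat\mu\rangle+\Psi_i,\qquad\Psi_i=\xi^\top H\xi'-\langle\xi+\xi',v\rangle.\tag{4}$$

*The martingale term.* By (P), $\xi_t$ is independent of the past and of $\hat\mu_t$. It is centered, with $|\xi_t|\le1/q$ and $\mathbb E\xi_t^2\le1/q$. Since $e^z\le1+z+z^2$ for $|z|\le1$, successive conditioning gives
$$\mathbb E\exp\Big(\pm\frac q4\langle\xi,\mu-\hat\mu\rangle-\frac q{16}\mathcal E\Big)\le1,$$
and likewise for $\xi'$. So, outside an event of probability $4\Lambda e^{-\Lambda}$, all $i$ satisfy
$$|\langle\xi+\xi',\mu-\hat\mu\rangle|\le\mathcal E/2+8\Lambda/q.\tag{5}$$

*The label noise.* Let $\eta=Y-\mu$. By Hoeffding's lemma, $\mathbb Ee^{\langle w,\eta\rangle}\le e^{\|w\|^2/8}$ for all $w$. If $\mathbf g$ is an independent standard Gaussian vector, then
$$\mathbb Ee^{\eta^\top H\eta}=\mathbb Ee^{\sqrt2\,\mathbf g^\top H^{1/2}\eta}\le\mathbb Ee^{\mathbf g^\top H\mathbf g/4}=\det(\mathrm{Id}-H/2)^{-1/2}\le\det(\mathrm{Id}+K_S)^{1/2}\le e^\gamma.$$
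So, outside an event of probability $3e^{-\Lambda}$,
$$\eta^\top H\eta\le\gamma+\Lambda\qquad\text{and}\qquad|\langle\eta,v\rangle|\le A/8+\Lambda.\tag{6}$$

*The sampling noise.* Let $\zeta=\xi-\eta$ and $\zeta'=\xi'-\eta$. Then
$$\Psi_i=\eta^\top H\eta-2\langle\eta,v\rangle+\Psi_i',\qquad\Psi'_i=\langle\zeta+\zeta',H\eta-v\rangle+\zeta^\top H\zeta'.$$
Condition on labels that satisfy (6). The coordinates of $\zeta$ and $\zeta'$ are then independent and centered, with variance at most $1/q$. Hence the $\Psi'_i$ are independent and centered, with variance at most
$$\frac{2\|H\eta-v\|^2}q+\frac{\|H\|_F^2}{q^2}\le\frac{4(\gamma+\Lambda+A)}q+\frac\gamma{q^2}.$$
By Chebyshev's inequality, each $i$ satisfies, with probability at least $15/16$,
$$|\Psi'_i|\le8\sqrt{\frac{\gamma+\Lambda+A}q}+\frac{4\sqrt\gamma}q\le\frac{\gamma+\Lambda+A}2+\frac{32+4\sqrt\gamma}q.\tag{7}$$
Thus (7) holds for a majority of the indices, except with probability at most $2^\Lambda16^{-\Lambda/2}=2^{-\Lambda}$.

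*Conclusion.* Let $\mathrm{pen}=2\gamma+16(\Lambda+\sqrt\gamma)/q$. By (4)–(7), the median of the $\Delta_i$ is within $\mathcal E/2+A+\mathrm{pen}$ of $\mathcal E-A$. Therefore
$$\tfrac13\mathcal E-\tfrac43(A+\mathrm{pen})\le\tfrac23\big(\operatorname{median}_i\Delta_i-\mathrm{pen}\big)\le\mathcal E.$$
If this holds for all $K$, then maximizing over $K$ and clipping gives the claim, because $0\le\mathcal E\le|S|$.

The failure probability for one audit and one kernel is at most $5\Lambda2^{-\Lambda}\le2^{-\Lambda/2}\le(2^\kappa NT)^{-10}$. There are at most $2^{\kappa+3}T^2$ audits and $N$ kernels, so a union bound finishes the proof. ∎

**Lemma 4.** *On every instance, $R_T\le13M\,\mathbb E\,\mathcal E([T])+3\Lambda\sqrt T$.*

*Proof.* The forecast $\hat\mu_t$ and the decision to explore in round $t$ are independent of $(V_t,W_t)$. By (1), $R_T$ is at most $M\,\mathbb E\,\mathcal E([T])$ plus the expected number of exploration rounds.

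Each round belongs to at most $\kappa(\lambda+1)^2\le\Lambda^3$ spot audits. By (P), each of them triggers exploration in round $t$ with probability at most $2\Lambda q\cdot\mathbb E[p_t]/(\Lambda^4q)$. Adding the other two triggers, the expected number of exploration rounds is at most $3\,\mathbb E\sum_tp_t+2\Lambda\sqrt T$.

Rounding up to $\mathcal Q$ at most doubles a rate. Also, $\sum_{t\in S_C}1/n_C(t)\le\Lambda$, and each credit is paid to at most $\Lambda$ cells. Hence
$$\sum_tp_t\le2\sqrt T+2G_T+\frac2{\Lambda^3}\sum_a\mathbb I\{u_a\le\pi_a\}\frac{\mathrm{cert}_a}{\pi_a}.$$
By (P), $u_a$ is independent of $(\pi_a,\mathrm{cert}_a)$, so the last sum has expectation $\mathbb E\sum_a\mathrm{cert}_a$.

Both $G_T$ and $\Lambda^{-3}\sum_a\mathrm{cert}_a$ are at most $\mathcal E([T])$ on $\Omega$, and at most $T$ always. Therefore $\mathbb E\sum_tp_t\le2\sqrt T+4\,\mathbb E\,\mathcal E([T])+4$. The claim follows because $M\ge1$. ∎

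*Proof of Theorem 1.* Fix $K$, and write $A=A([T],K)$ and $\gamma=\gamma([T],K)$. We may assume $\gamma\le T$, since $R_T\le T$. Let $\vartheta=\sqrt{\gamma/T}$.

By Lemma 2 at the root, the rounds with $p_t\ge\vartheta$ have expected error at most $3A+4\sqrt{T\gamma}+2\Lambda\sqrt T$.

If there are other rounds, let $t$ be the last of them. Then $G_t<T\vartheta=\sqrt{T\gamma}$. Applying Lemma 3 to the global audit on $[t-1]$ (when $t>1$), we get on $\Omega$
$$\mathcal E([t])\le1+3\sqrt{T\gamma}+4A+8\gamma+64(\Lambda+\sqrt\gamma)\sqrt T.$$
The complement of $\Omega$ adds at most $1$ to the expected error. Since $\gamma\le\sqrt{T\gamma}$, Lemma 4 concludes the proof. ∎

## B PROOF OF THEOREM 2

If a leaf has $\gamma_\ell>n_\ell\ge1$, replace its kernel by $0$. Its misfit becomes at most $n_\ell\le\sqrt{n_\ell\gamma_\ell}$, and no $\gamma_C$ increases. The claimed bound therefore at most doubles. We may thus assume that $\gamma_C\le n_C$ whenever $n_C\ge1$, and we ignore cells with $n_C=0$.

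**Splitting the rounds.** For $C\in\mathcal T$, let $\tau_C$ be the first $t\in[T]$ with $b_C(t)\ge\Lambda^5\sqrt{n_C\gamma_C}$, or $T+1$ if there is none. Accounts never decrease, so
$$p_t\ge\sqrt{\gamma_C/n_C}\qquad\text{for all }t\in S_C\text{ with }t\ge\tau_C.\tag{8}$$
Put $\tau_C^-=1$ if $C$ is the root, and $\tau_C^-=\tau_{C'}$ otherwise. In both cases,
$$p_t\ge1/\sqrt{n_{C'}}\qquad\text{for all }t\in S_C\text{ with }t\ge\tau^-_C.\tag{9}$$

Consider a round $t\in S_\ell$, where $\ell$ is a leaf. If $t<\tau_\ell$, let $C$ be the highest cell on the path from the root to $\ell$ with $t<\tau_C$. Then $t$ belongs to
$$J_C=\{s\in S_C:\tau_C^-\le s<\tau_C\}.$$
By (8) and Lemma 2, the remaining rounds of $S_\ell$, those with $t\ge\tau_\ell$, have expected error at most
$$3A_\ell+(4+2\Lambda)\sqrt{n_\ell\gamma_\ell}.\tag{10}$$
It remains to bound $\mathcal E(J_C)$ for each $C\in\mathcal T$. Fix $C$.

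**Relevant audits.** For a leaf $\ell$ at or below $C$, let $s_\ell=256(\Lambda+\sqrt{\gamma_\ell})$. For a dyadic interval $I$, call $(\ell,I)$ *loud* if
$$\mathcal E(S_\ell\cap I)\ge\max\{s_\ell,\ 16A_\ell+32\gamma_\ell\}.$$
A loud pair has exactly one $q\in\mathcal Q$ with $s_\ell\le q\,\mathcal E(S_\ell\cap I)<2s_\ell$. We call the corresponding spot audit $a=(\ell,I,q)$ *relevant* if, in addition, $\min I\ge\tau_C^-$.

Relevant audits have two properties. First, on $\Omega$, Lemma 3 gives $\mathcal E(S_a)\le3\,\mathrm{cert}_a+\mathcal E(S_a)/2$, that is,
$$\mathcal E(S_a)\le6\,\mathrm{cert}_a.\tag{11}$$
Second, by (9), either $\pi_a=1$ or
$$\frac{\mathcal E(S_a)}{\pi_a}\le\Lambda^4q\,\mathcal E(S_a)\sqrt{n_{C'}}\le\Theta,\qquad\text{where }\Theta=1024\,\Lambda^5\sqrt{n_{C'}\gamma_{C'}}.\tag{12}$$

**Error turns into credit.** List all spot audits as $a_1,a_2,\dots$, in nondecreasing order of the last round of their interval. Let $\mathcal G_i$ be generated by all labels, all coins, all $\omega_t$, and $u_{a_1},\dots,u_{a_i}$. Define
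$$e_i=\mathcal E(S_{a_i})\,\mathbb I\{a_i\text{ is relevant}\},\qquad X_i=e_i\,\frac{\mathbb I\{u_{a_i}\le\pi_{a_i}\}}{\pi_{a_i}}.$$
By (P), both $e_i$ and $\pi_{a_i}$ are $\mathcal G_{i-1}$-measurable, while $u_{a_i}$ is independent of $\mathcal G_{i-1}$. We claim that
$$\mathbb E\big[\exp(-X_i/\Theta)\mid\mathcal G_{i-1}\big]\le\exp\big(-e_i/(2\Theta)\big).$$
This is clear if $\pi_{a_i}=1$. Otherwise $X_i\le\Theta$ by (12), and the claim follows from $\exp(-z)\le1-z/2$ on $[0,1]$.

Hence $\exp\big(\sum_{i\le j}(e_i/2-X_i)/\Theta\big)$ is a supermartingale in $j$. Let $\Xi_C=\max_{j\ge0}\sum_{i\le j}(e_i/2-X_i)$, which is nonnegative. By Ville's maximal inequality, $\mathbb P(\Xi_C\ge z)\le e^{-z/\Theta}$, and so $\mathbb E\,\Xi_C\le\Theta$.

The audits whose interval ends by round $\tau_C-2$ form an initial segment of the list. The credits of the relevant ones among them are all counted in $b_C(\tau_C-1)$, which is less than $\Lambda^5\sqrt{n_C\gamma_C}$. Summing over this segment and using (11), we get on $\Omega$
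$$\sum_ie_i\le2\,\Xi_C+2\sum_iX_i\le2\,\Xi_C+12\Lambda^5\sqrt{n_C\gamma_C}.\tag{13}$$

**Summing up.** The interval $\{\tau_C^-,\dots,\tau_C-2\}$, which may be empty, is a disjoint union of at most $2(\lambda+1)\le\Lambda$ dyadic intervals. Pair each of them with each leaf $\ell$ at or below $C$.

The total error of the loud pairs is bounded by (13). Each other pair has error at most $c\Lambda(A_\ell+\gamma_\ell)$. Round $\tau_C-1$ adds at most $1$. Therefore
$$\mathbb E\big[\mathbb I_\Omega\,\mathcal E(J_C)\big]\le c\Lambda^5\sqrt{n_{C'}\gamma_{C'}}+c\Lambda^2\sum_{\ell\text{ at or below }C}(A_\ell+\gamma_\ell).$$

Now sum over $C\in\mathcal T$. Each cell is the parent of at most three cells, counting the root as its own parent. Each leaf is at or below at most $\Lambda$ cells, and $\gamma_\ell\le\sqrt{n_\ell\gamma_\ell}$. Adding (10) and the contribution of the complement of $\Omega$ gives
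$$\mathbb E\,\mathcal E([T])\le c\Lambda^5\Big(\sum_\ell A_\ell+\sum_{C\in\mathcal T}\sqrt{n_C\gamma_C}\Big).$$
The root contributes at least $\sqrt T$ to the last sum, so Lemma 4 concludes the proof. ∎

## C PROOF OF THEOREM 3

**Lemma 5.** *Let $S$ be a set of $n\ge1$ rounds on which the assumptions of Theorem 3(a) hold, and put $\nu=(1+L^4n)^{d_0/(4\beta+d_0)}$. The standard dictionary contains a kernel $K$, depending only on $n,T,\beta,L,d_0$, such that*
$$A(S,K)\le c\sqrt{n\nu}\qquad\text{and}\qquad\gamma(S,K)\le c\,(\nu+\ln(1+n)),$$
*where $c=c(\beta,d,c_0)$. For random market values, the first bound holds in expectation.*

*Proof.* Let $r=\lceil\beta\rceil-1$. If $\nu>n$, or if $r>\lambda$ (so that $n\le2^r$), the zero kernel works. Otherwise, let $J=\lceil(\log_2\nu)/d_0\rceil\le\lambda$, choose $\sigma\in\mathcal Q$ with $\nu/n\le\sigma<2\nu/n$, and take $K=K_{r,J,\sigma}$. Then
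$$\nu\le2^{Jd_0}\le2^d\nu\qquad\text{and}\qquad nL^24^{-J\beta}\le\sqrt{n\nu}.$$

*Misfit.* On each dyadic cube of side $2^{-j}$, let $f_j$ be the degree-$r$ Taylor polynomial of $f$ at the lower corner. Then $\|f-f_j\|_\infty\le cL2^{-j\beta}$. Put $h_0=f_0-f(0)$ and $h_j=f_j-f_{j-1}$ for $j\ge1$.

On each cube of side $2^{-j}$, the function $h_j$ is a polynomial of degree at most $r$ bounded by $cL2^{-j\beta}$. By equivalence of norms, its coefficients in the monomials $(2^j(x-z))^{\mathbf i}$ are at most $cL2^{-j\beta}$. Reset $h_j$ to zero on the cubes that contain no context of $S$. Then $\|h_j\|_{k_{r,j}}^2\le c\,2^{jd_0}L^24^{-j\beta}$.

The function $h=f(0)+\sum_{j\le J}h_j$ agrees with $f_J$ on the contexts of $S$, so its total squared error is at most $cnL^24^{-J\beta}$. Since $\beta\le r+1$,
$$\|h\|_K^2\le1+\sum_{j=0}^J\frac{c\,2^{jd_0}L^24^{-j\beta}}{\sigma4^{(r+2)(J-j)}}\le1+\frac{c\,2^{Jd_0}L^24^{-J\beta}}\sigma\le1+cnL^24^{-J\beta}.$$
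This proves the bound on $A(S,K)$.

For random market values we have $r=0$. On each occupied cube of side $2^{-j}$, let $f_j$ be the market value of the first round of $S$ in that cube, and use the constant $f_0$ in place of $f(0)$. The same bounds then hold in expectation.

*Effective dimension.* The map $X\mapsto\ln\det(\mathrm{Id}+X)$ is subadditive on positive semidefinite matrices. It is at most $m\ln(1+\operatorname{tr}X/m)$ whenever $\operatorname{rank}X\le m$.

Let $w=\binom{r+d}d$. The Gram matrix of the $j$-th summand of $K$ has rank at most $wc_02^{jd_0}$ and trace at most $2w\nu4^{(r+2)(J-j)}$. Hence
$$\gamma(S,K)\le1+\ln(1+n)+c\sum_{j=0}^J2^{jd_0}(J-j+1)\le c\,(\nu+\ln(1+n)).\qquad∎$$

*Proof of Theorem 3.* Part (a) follows from Theorem 1 and Lemma 5 with $S=[T]$. In the random case, apply Theorem 1 conditionally on the market values.

For (b), use the kernel $1$ in every leaf. Then $A_\ell\le1+\sum_{t\in S_\ell}(\mu_t-\bar\mu_\ell)^2$ for nonempty leaves, and $\gamma_\ell\le\Lambda$. Apply Theorem 2 and (2).

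For (c), put $\alpha=(2\beta+d)/(4\beta+d)\in(1/2,1)$. Take the pruning that splits a cell exactly when it meets more than one regime. Each regime is then a union of at most $2\kappa$ nonempty leaves.

Lemma 5 with $d_0=d$ gives kernels with $A_\ell\le cn_\ell^\alpha$ and $\gamma_\ell\le cn_\ell^{2\alpha-1}$ on nonempty leaves, where $c=c(\beta,d,L)$. Thus $\sqrt{n_C\gamma_C}\le cn_C^\alpha$ for all $C\in\mathcal T$. By subadditivity of $n\mapsto n^\alpha$,
$$\sum_{C\in\mathcal T}n_C^\alpha\le\kappa\sum_\ell n_\ell^\alpha\le2\kappa^2\sum_iT_i^\alpha.$$
Theorem 2 concludes the proof. ∎

## D PROOF OF THEOREM 4

**Hard instances.** Let $\varphi=64\,(\mathbb I_{[1/8,1/4]}-\mathbb I_{[0,1/8)})$. Then $\int\varphi=0$, $\int u\varphi(u)\,du=1$ and $\int\varphi^2=2^{10}$. In all our lower bounds, $V_t$ and $W_t$ have density $1+\delta_t\varphi$ on $[0,1]$, with $|\delta_t|\le1/128$. This density takes values in $[1/2,3/2]$ and has mean $\mu_t=1/2+\delta_t$.

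Call a price *informative* if it is at most $1/4$. Let $\mathcal F_t$ be the history: the algorithm's random seed, together with the contexts and feedback up to round $t$. We use three facts.

**(F1)** By (1), posting $p$ in round $t$ costs at least $(p-\mu_t)^2/2$. In particular, an informative price costs at least $1/40$.

**(F2)** At any other price, the law of the feedback does not depend on $\delta_t$.

**(F3)** Take two instances with the same contexts, such that $|\delta_t-\delta_t'|\le\epsilon$ on a set $S$ of rounds and $\delta_t=\delta'_t$ elsewhere. Let $\mathbb P,\mathbb P'$ be the laws of the history, and let $N_S$ be the number of informative prices in $S$. Then
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le2^{12}\epsilon^2\,\mathbb E[N_S].$$
If $N_S\le n$ always, then also $\mathbb E'[(d\mathbb P/d\mathbb P')^2]\le\exp(2^{12}\epsilon^2n)$.

To check (F3), note that the $\chi^2$-divergence between the two densities in a round is at most $2^{11}\epsilon^2$. By data processing, the two bits of an informative round in $S$ satisfy $\mathrm{KL}\le\ln(1+\chi^2)\le2^{12}\epsilon^2$. By (F2), all other rounds contribute nothing. The first claim is now the chain rule. For the second, the squared likelihood ratio up to round $t$, divided by $\exp(2^{12}\epsilon^2N_{S\cap[t]})$, is a $\mathbb P'$-supermartingale.

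**The bound for partitions.** Let $n_i=|S_i|$ and $\epsilon_i=n_i^{-1/4}/128$. Set $\delta_t=\pm\epsilon_i$ on $S_i$, with one sign for each $i$. Fix $i$ and all the other signs, and let $\mathbb P_+,\mathbb P_-$ correspond to the two choices of the $i$-th sign.

If $\mathbb E_+[N_{S_i}]\ge\sqrt{n_i}/2$, then by (F1) the regret on $S_i$ under $\mathbb P_+$ is at least $\sqrt{n_i}/80$.

Otherwise, (F3) gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le1/2$. By Pinsker's inequality, $\mathbb P_+(P_t\le\frac12)+\mathbb P_-(P_t>\frac12)\ge\frac12$ for all $t\in S_i$. By (F1), the two regrets on $S_i$ add up to at least $n_i\epsilon_i^2/4=2^{-16}\sqrt{n_i}$.

Averaging over all signs and summing over $i$ gives the first claim.

**Hölder classes.** Let $k=\lfloor c_1(L^4T)^{1/(4\beta+d_0)}\rfloor$, where $c_1=c_1(\beta,d)$ is small. For large $T$, we have $1\le k^{d_0}\le T$. Show each point of $\{0,1/k,\dots,(k-1)/k\}^{d_0}\times\{0\}^{d-d_0}$ at least $T/(2k^{d_0})$ times, and let the sets $S_i$ group the rounds by context. These contexts have dimension $d_0$ with constant $1$, and
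$$\epsilon_i\le(k^{d_0}/T)^{1/4}\le c_1^{\beta+d_0/4}Lk^{-\beta}.$$

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $(-1/2,1/2)^d$, with $\psi(0)=1$, and let $z_i$ be the grid points. For $c_1$ small enough, every function $\frac12+\sum_i\pm\epsilon_i\psi(k(x-z_i))$ belongs to $\mathcal H(\beta,L)$. These functions interpolate the market values used above. The first claim therefore gives regret at least $c\sqrt{Tk^{d_0}}$, which is the stated rate.

For regimes, use this construction with $d_0=d$ inside each regime. If a regime is too short for it, its length is bounded in terms of $\beta,d,L$, and we use a single context and a constant function there. Then apply the first claim to the resulting partition of $[T]$. ∎

## E PROOFS OF THEOREMS 5 AND 6

Draw $x_1,\dots,x_T$ independently and uniformly from $\{-1,1\}^D$, and draw $\theta$ independently of them. Given $S\subseteq[T]$, the *alternative* uses the densities of Appendix D with $\delta_t=\langle\theta,x_t\rangle\,\mathbb I\{t\in S\}$. The *null* uses $\delta_t=0$. A lower bound on the average regret under the alternative yields a deterministic instance with at least that regret.

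Given an algorithm and an integer $n$, the *stopped* algorithm copies it until its $n$-th informative price in $S$, and posts $1/2$ afterwards.

**Lemma 6.** *Suppose that $\|\theta\|_2=a$ and $\|\theta\|_1=b$ always, and that the algorithm has $\mathbb E[N_S]\le n/4$ under the null. For the stopped algorithm under the alternative, let $\bar\theta_t=\mathbb E[\theta\mid\mathcal F_t]$ and $\varrho=\mathbb E\|\bar\theta_T\|_2^2$. If*
$$n\varrho\ln T+b^2+nb^4\le2^{-23}\qquad\text{and}\qquad\varrho\le a^2/4,$$
*then the original algorithm has average regret at least $|S|a^2/8$ under the alternative.*

*Proof.* Run the stopped algorithm. For $t\in S$, let $\bar\delta_t=\langle\bar\theta_{t-1},x_t\rangle$ and $m_t=\mathbb E[\delta_t^2\mid\mathcal F_{t-1},x_t]\le b^2$. Given $\mathcal F_{t-1}$ and $x_t$, the pair $(V_t,W_t)$ has density
$$1+\bar\delta_t\big(\varphi(v)+\varphi(w)\big)+m_t\varphi(v)\varphi(w).$$
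Its $\chi^2$-divergence from the uniform law is $2^{11}\bar\delta_t^2+2^{20}m_t^2$. By (F2), data processing and the chain rule,
$$\mathrm{KL}(\text{alternative}\,\|\,\text{null})\le\mathbb E\sum_{t\in S}\mathbb I\{P_t\le1/4\}\big(2^{11}\bar\delta_t^2+2^{20}b^4\big).$$

The context $x_t$ is independent of $\mathcal F_{t-1}$. By Hoeffding's inequality, $\bar\delta_t^2\le2\|\bar\theta_{t-1}\|_2^2\ln T$ except with probability $2/T$. Also $\bar\delta_t^2\le b^2$ always. By Doob's inequality, $\mathbb E\max_t\|\bar\theta_t\|_2^2\le4\varrho$. At most $n$ prices in $S$ are informative, so the divergence is at most
$$2^{11}(8n\varrho\ln T+2b^2)+2^{20}nb^4\le1/8.$$

Under the null, stopping occurs with probability at most $1/4$, by Markov's inequality. By Pinsker's inequality, it occurs with probability at most $1/2$ under the alternative.

Let $O_t\in\mathcal F_{t-1}$ be the event that stopping has not occurred before round $t$. On $O_t$, the two algorithms post the same price, which is a function of $\mathcal F_{t-1}$ and $x_t$. Since $x_t$ is independent of $(\theta,\mathcal F_{t-1})$, each $t\in S$ satisfies
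$$\mathbb E\big[\mathbb I_{O_t}(P_t-\mu_t)^2\big]\ge\mathbb E\big[\mathbb I_{O_t}(\delta_t^2-\bar\delta_t^2)\big]\ge a^2\,\mathbb P(O_t)-\varrho\ge a^2/4.$$
The claim follows from (F1). ∎

*Proof of Theorem 5.* By (F1), under the null the algorithm posts at most $40B$ informative prices in expectation. So one of the $D$ intervals, say $S$, has $\mathbb E[N_S]\le n/4$, where $n=\lceil160B/D\rceil\ge D^3$.

Let $\theta=\epsilon s$, where $s$ is uniform on $\{-1,1\}^D$ and $\epsilon^2=c_1/(n\sqrt{D\ln T})$ for a small absolute constant $c_1$. Then $a^2=D\epsilon^2$ and $b=D\epsilon$.

Let $\bar s_i=\mathbb E[s_i\mid\mathcal F_T]$. Condition on the other signs, and let $\mathbb P_\pm$ be the laws of the stopped history given $s_i=\pm1$. By (F3), $\chi^2(\mathbb P_+\|\mathbb P_-)\le\exp(2^{14}\epsilon^2n)-1\le2^{15}\epsilon^2n$. By Cauchy–Schwarz, after averaging over the other signs,
$$\mathbb E\bar s_i^2=\mathbb E[s_i\bar s_i]=\tfrac12\,\mathbb E\big[\mathbb E_+\bar s_i-\mathbb E_-\bar s_i\big]\le\tfrac12\sqrt{2^{15}\epsilon^2n\cdot2\,\mathbb E\bar s_i^2}.$$
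Thus $\mathbb E\bar s_i^2\le2^{14}\epsilon^2n$, and $\varrho\le2^{14}D\epsilon^4n$. It follows that
$$n\varrho\ln T\le2^{14}c_1^2,\qquad b^2\le c_1,\qquad nb^4\le c_1^2,\qquad\varrho\le2^{14}c_1a^2.$$
For $c_1$ small enough, Lemma 6 gives regret at least $T\epsilon^2/8\ge cT\sqrt D/(B\sqrt{\ln T})$. ∎

*Proof of Theorem 6.* (a) Explore in each round with probability $p=B/T$, and post a forecast otherwise. Use the weighted-average forecaster of Section 2.1, trained on the exploration rounds, with different experts. There is one expert for each $\theta$ with entries in $T^{-2}\mathbb Z\cap[-\frac12,\frac12]$. It is always awake and predicts $\frac12+\langle\theta,x_t\rangle$, clipped to $[0,1]$.

Give initial weight $2^{-j-1}(2DT^2)^{-j}$ to each $\theta$ with $j$ nonzero entries. These weights sum to at most $1$. On $\mathcal S_k$, some expert with at most $k$ nonzero entries is always within $1/T$ of $\mu_t$. The weight argument and the expectation step in the proof of Lemma 2 give
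$$\mathbb E\,\mathcal E([T])\le1+c(k+1)\ln T/p.$$
By (1), $R_T\le B+c(k+1)T\ln T/B$. Since $T\ln T/B\le B$, both claims follow, the first with $k=0$.

(b) Take $S=[T]$, $n=\lceil160B\rceil$ and $\epsilon^2=2^{-12}\ln T/n$. By (F1), $\mathbb E[N_S]\le n/4$ under the null.

Fix $k$ disjoint groups of $T^3$ coordinates, and pick one coordinate $j_i$ uniformly from each group $i$. Let $\theta$ equal $\epsilon$ on these coordinates and $0$ elsewhere. Then $a^2=k\epsilon^2$ and $b=k\epsilon$.

Let $w_i(j)=\mathbb P(j_i=j\mid\mathcal F_T)$. Condition on the choices in the other groups. Let $\mathbb P'$ be the law of the stopped history when $\theta$ is set to $0$ on group $i$. Let $\mathcal L_j$ be the likelihood ratio, with respect to $\mathbb P'$, of its law when $j_i=j$. By (F3), $\mathbb E'\mathcal L_j^2\le T$. Since $\sum_jw_i(j)^2\le1$, Cauchy–Schwarz gives
$$\mathbb E\sum_jw_i(j)^2=\mathbb E\,w_i(j_i)=\mathbb E\Big[\frac1{T^3}\sum_j\mathbb E'\big[\mathcal L_jw_i(j)\big]\Big]\le\frac{\sqrt{T^3\cdot T}}{T^3}=\frac1T.$$
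Hence $\varrho\le a^2/T$. Because $k\le T^{1/9}$ and $n\ge\sqrt T$,
$$n\varrho\ln T+b^2+nb^4\le\frac{k\ln^2T}T+\frac{k^2\ln T}n+\frac{k^4\ln^2T}n,$$
which tends to $0$ uniformly in $k$ and $B$. For large $T$, Lemma 6 gives regret at least $Tk\epsilon^2/8\ge c\,kT\ln T/B$. ∎
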